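# A Hierarchy of Well-Founded Operators for Normal Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for hybrid MKNF knowledge bases exclude circular derivations by means of unfounded sets of atoms. We generalize these sets to unfounded families of derivation fragments, and obtain sound propagators $D_2,D_3,\dots$ for ground normal knowledge bases. For fixed $k$, the operator $D_k$ needs polynomial time and polynomially many entailment tests. Already $D_2$ subsumes the polynomial well-founded operators of Ji, Liu and You, and each further level can reduce DPLL search exponentially. Without any search, $D_3$ refutes knowledge bases of size $O(n)$ on which every solver based on the completion and loop formulas needs $2^n$ loop formulas, even with clause learning. Moreover, $D_k$ finds every truth value implied by a partial partition when a graph of the knowledge base has treewidth below $k$, and this bound is tight. The graph records the rules, the minimal inconsistent sets, and a supplied cover of the justifications in the ontology.

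**Keywords:** Hybrid MKNF, Constraint propagation, Unfounded set, Treewidth, Loop formula.

## 1 Introduction

Hybrid MKNF knowledge bases (Motik and Rosati 2010) join a description logic ontology to a set of nonmonotonic rules, so that each component can use the conclusions of the other. For ground normal rules and a polynomial ontology, the existence of a model is NP-complete. A solver must therefore search, and the size of the search depends on how much its propagator infers from a partial assignment.

Ji, Liu and You (2017) introduced two such propagators, the well-founded operators $W$ and $E$. Their main results are that both are sound, that both subsume the alternating fixpoint construction of Knorr et al. (2011) on arbitrary partial partitions, and that either gives a correct DPLL procedure. Killen and You (2021) extended the approach to disjunctive rules. They also showed that membership in the greatest unfounded set is coNP-hard, so the polynomial construction of Ji et al. only approximates that set. Kinahan et al. (2024) moved from DPLL to conflict-driven solving, using a completion and loop formulas.

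These methods detect circularity in the same way: they find a set of atoms with no support from outside. That can be wasteful. A single short argument may show that an atom has no derivation under any of exponentially many assignments, although each assignment has a different unfounded set.

We instead propagate fragments of derivations, which record why a few atoms hold and in which order they were derived. A family of fragments is unfounded if any occurrence of a member requires an earlier occurrence of a member. Fragments of size at most $k$ give an operator $D_k$. For ground normal knowledge bases we prove the following.

- Each $D_k$ is sound and monotonic. For fixed $k$ it is polynomial when entailment is. The polynomial operator $E$ is subsumed by $D_2$, and $D_{k+1}$ subsumes $D_k$ with lookahead. If all justifications in the ontology are supplied and have fewer than $k$ atoms, then $D_k$ also subsumes the version of $E$ that uses exact greatest unfounded sets.
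- If the graph of the knowledge base, which depends on a supplied cover of the justifications, has treewidth below $k$, then $D_k$ is the strongest sound propagator possible. DPLL then meets no dead ends. This fails at treewidth $k$.
- For each fixed $k\ge2$, the operator $D_{k+1}$ refutes knowledge bases of size $O(n)$ on which DPLL with $D_k$ makes at least $2^{n-1}$ calls. Conflict-driven solvers based on the completion and loop formulas need at least $2^n$ loop formulas on the same inputs.
- Unfounded families are not simulated by local consistency together with ordinary unfounded sets. There are knowledge bases of size $O(n^2)$, refuted by $D_3$, on which that combination needs $2^{n-1}$ loop formulas at every level below $n/2$.

Section 2 fixes notation, and Sections 3–5 present the results. Related work and conclusions follow. Appendix A explains why two of the results need information about justifications, and Appendix B contains the proofs.

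## 2 Preliminaries

### 2.1 Hybrid MKNF knowledge bases

A *knowledge base* $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, with first-order translation $\pi(\mathcal O)$, and a finite nonempty set $\mathcal P$ of ground normal rules
$$\mathbf K a\leftarrow \mathbf K b_1,\dots,\mathbf K b_s,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_t .$$
We adopt the standard name assumption and omit $\mathbf K$ from now on. For the rule $r$ above, $head(r)=a$, $body^+(r)=\{b_1,\dots,b_s\}$ and $body^-(r)=\{c_1,\dots,c_t\}$. Its *clause* is $a\vee\bigvee_i\neg b_i\vee\bigvee_i c_i$. Let $A$ be the set of atoms occurring in $\mathcal P$.

A set $S\subseteq A$ is *consistent*, or *entails* an atom, if $\{\pi(\mathcal O)\}\cup S$ is consistent, or entails that atom. We call both kinds of question *entailment tests*. Let $cl(S)$ be the set of atoms of $A$ entailed by $S$.

Let $\Gamma(S)$ be the least set $X=cl(X)$ that contains $head(r)$ whenever $body^+(r)\subseteq X$ and $body^-(r)\cap S=\emptyset$. Call $S$ *stable* if it is consistent and $\Gamma(S)=S$. The MKNF models of $\mathcal K$ are exactly the sets $\{I\mid I\models\{\pi(\mathcal O)\}\cup S\}$ with $S$ stable, and the atoms of $A$ known in such a model are those of $S$ (Motik and Rosati 2010). We use the semantics only through this characterization.

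A *partial partition* is a pair $(T,F)$ of disjoint subsets of $A$. Pairs are ordered by componentwise inclusion $\sqsubseteq$, and $(A,A)$ stands for *conflict*. A set $S$ *agrees* with $(T,F)$ if $T\subseteq S$ and $F\cap S=\emptyset$. Following Killen and You (2021), a pair $(T,F)$ is *dependable* if $T$ is consistent and $cl(T)\cap F=\emptyset$. Every pair below a dependable pair is dependable.

Let $Cons(T,F)$ be the pair whose components are the atoms in all, and the atoms in none, of the stable sets that agree with $(T,F)$. It is conflict if there is no such stable set. An operator $\Pi$ is *sound* if $\Pi(T,F)\sqsubseteq Cons(T,F)$ for all partial partitions. It is *exact* if equality always holds.

### 2.2 The expanding well-founded operator

We recall the constructions of Ji et al. (2017). For $R\subseteq\mathcal P$, let $head(R)$ be its set of heads. A set $X\subseteq A$ is *unfounded* with respect to $(T,F)$ if the following holds for all $a\in X$ and $R\subseteq\mathcal P$. Whenever $T\cup head(R)$ entails $a$ and $(T\cup head(R),F)$ is dependable, some $r\in R$ satisfies
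$$body^+(r)\cap(F\cup X)\ne\emptyset\quad\text{or}\quad body^-(r)\cap T\ne\emptyset .$$
The greatest unfounded set is denoted by $U(T,F)$.

Let $Atmost(T,F)$ be the least set $Z=cl(Z)$ that contains $head(r)$ whenever $body^+(r)\subseteq Z\setminus F$, $body^-(r)\cap T=\emptyset$, and $(T\cup\{head(r)\},F)$ is dependable. The operator $E$ extends $(T,F)$ by the following steps until nothing changes, and returns conflict if $T$ and $F$ meet.

- **(E1)** Make the atoms of $cl(T)$ true.
- **(E2)** Make a literal in the clause of a rule true if all other literals of that clause are false.
- **(E3)** Make the atoms outside $Atmost(T,F)$ false.

The weaker operator $W$ uses (E2) only to derive heads. We write $E^*$ for the version of $E$ in which (E3) makes $U(T,F)$ false instead. Ji et al. identify the two versions, but they differ in general (Killen and You 2021). We compare our operators with both.

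### 2.3 Justifications and scopes

A *justification* of $a$ is a minimal consistent subset of $A\setminus\{a\}$ that entails $a$.

**Definition 2.1.** A *scope system* $\Sigma$ assigns to each atom $a$ some subsets of $A\setminus\{a\}$, called its *scopes*, such that every justification of $a$ is contained in one of them.

The *trivial* system gives $a$ the single scope $A\setminus\{a\}$, and is available for every ontology. Given an ontology dependency graph in the sense of Kinahan et al. (2024), one may instead use the set of successors of $a$. If justifications are known to have bounded size, as in $DL\text{-}Lite_{\mathcal R}$ (Calvanese et al. 2007), polynomially many entailment tests list them all, and they can serve as the scopes.

We fix a scope system and let $N$ be the total size of $\mathcal P$ and $\Sigma$. Our examples with an empty ontology have propositional atoms and no scopes.

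## 3 Unfounded Families and Well-Founded Operators

### 3.1 Views of a derivation

The *vertices* of $\mathcal K$ are the elements of $V=A\cup\mathcal P$. They are labelled as follows.

- An atom $a$ is labelled with $\mathbf f$, with a rule whose head is $a$, or with a scope of $a$. The label says that $a$ is false, or gives the reason why it is true.
- A rule is labelled with $\mathbf t$ or with one of its body literals. The label says that the body is true, or exhibits a false literal.

Atoms not labelled $\mathbf f$ and rules labelled $\mathbf t$ are *active*. The other labelled vertices are *inactive*.

**Definition 3.1.** A *view* $\alpha$ is a labelling of a set $dom(\alpha)\subseteq V$, together with a strict linear order $<_\alpha$ on its active vertices. For every rule $r$ and atom $a$ in $dom(\alpha)$ we require:

- **(C1)** if $r$ is active, then $a$ is active when $a=head(r)$, and inactive when $a\in body^-(r)$;
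- **(C2)** if $r$ is labelled with $a$, then $a$ is inactive, and if $r$ is labelled with $\mathbf{not}\,a$, then $a$ is active.

A *$k$-view* has at most $k$ vertices. Restrictions and extensions of views preserve labels and order. A view *agrees* with $(T,F)$ if it has no inactive atom in $T$ and no active atom in $F$.

A vertex $w$ *feeds* $v$ in $\alpha$ if $w<_\alpha v$ and, in case both are atoms, $w$ is labelled with a rule. Thus the ontology draws its premises only from atoms derived by rules. A set $Y\subseteq V$ *supports* an active vertex $v$ of $\alpha$ if

- $v$ is a rule and $body^+(v)\subseteq Y$, or
- $v$ is an atom labelled with a rule in $Y$, or
- $v$ is an atom labelled with a scope $B$, and $Y\cap B$ entails $v$.

A *derivation* of $S\subseteq A$ is a view with domain $V$ and active atoms $S$, such that $(S,A\setminus S)$ is dependable and each active vertex is supported by the vertices that feed it.

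**Proposition 3.1.** A set of atoms is stable if and only if it has a derivation.

### 3.2 Unfounded families

Fix $k\ge2$, and let $\mathcal H$ be a set of $k$-views, thought of as those not yet excluded. A *pointed view* of $\mathcal H$ is a pair $(\alpha,v)$ with $\alpha\in\mathcal H$ and $v$ active in $\alpha$.

**Definition 3.2.** Let $\mathcal U$ be a set of pointed views of $\mathcal H$. A vertex $w$ is *barred* by $\mathcal U$ at $(\alpha,v)$ if there is a set $Q$ of at most $k$ vertices, containing $dom(\alpha)\cup\{w\}$, with the following property:

> every $\beta\in\mathcal H$ with domain $Q$ that extends $\alpha$, and in which $w$ feeds $v$, has a restriction $\gamma$ with $(\gamma,w)\in\mathcal U$.

The set $\mathcal U$ is an *unfounded family* of $\mathcal H$ if, for each $(\alpha,v)\in\mathcal U$, the vertices not barred by $\mathcal U$ at $(\alpha,v)$ fail to support $v$.

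Informally, a barred vertex either cannot be used to derive $v$, or can be used only if a member of $\mathcal U$ has already occurred. Hence no member of an unfounded family can occur first. An ordinary unfounded set excludes atoms outright, whereas a family can exclude an atom with a particular reason or in a particular context.

**Example 1.** Suppose that $x_1$ and $x_2$ are chosen freely, and that the rules for $p_1,p_2$ are
$$s_1:\ p_1\leftarrow\mathbf{not}\,x_1,\qquad s_2:\ p_2\leftarrow\mathbf{not}\,x_2,\qquad r_{12}:\ p_1\leftarrow p_2,x_2,\qquad r_{21}:\ p_2\leftarrow p_1,x_1 .$$
Neither $p_1$ nor $p_2$ is unfounded. However, $r_{ij}$ and $s_j$ cannot both be applied. Suppose that $\mathcal H$ accordingly has no view in which $r_{ij}$ is active and $p_j$ is labelled $s_j$. Consider the four one-vertex pointed views
$$p_1\text{ labelled }r_{12},\qquad r_{12}\text{ active},\qquad p_2\text{ labelled }r_{21},\qquad r_{21}\text{ active}.$$
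Each requires an earlier occurrence of the next, cyclically, so they form an unfounded family.

### 3.3 A hierarchy of well-founded operators

For $\alpha\in\mathcal H$, consider the atoms $a$ with $|dom(\alpha)\cup\{a\}|\le k$. Let $T_{\mathcal H}(\alpha)$ consist of those that are active in every extension of $\alpha$ to $dom(\alpha)\cup\{a\}$ in $\mathcal H$. Define $F_{\mathcal H}(\alpha)$ likewise, with "inactive" in place of "active".

**Definition 3.3.** A set $\mathcal H$ of $k$-views is *$k$-viable* if

- **(V1)** it is closed under restriction;
- **(V2)** each member with fewer than $k$ vertices extends in $\mathcal H$ to any one further vertex;
- **(V3)** $(T_{\mathcal H}(\alpha),F_{\mathcal H}(\alpha))$ is dependable for each $\alpha\in\mathcal H$;
- **(V4)** its only unfounded family is the empty one.

**Proposition 3.2.** Among the $k$-viable sets whose members agree with $(T,F)$, there is a greatest one, $\mathcal H_k(T,F)$. It can be computed with $N^{O(k)}$ steps and entailment tests.

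**Definition 3.4.** The *well-founded operator of level $k$* is $D_k(T,F)=(T',F')$. Here $T'$ consists of the atoms that are inactive in no view of $\mathcal H_k(T,F)$, and $F'$ of those that are active in none.

By (V1) and (V2), the result is conflict if $\mathcal H_k(T,F)$ is empty, and a partial partition otherwise.

**Theorem 3.1.** For every scope system and every $k\ge2$, the operator $D_k$ is sound and monotonic, and $(T,F)\sqsubseteq D_k(T,F)$.

### 3.4 Relations to the expanding well-founded operator

**Theorem 3.2.** Let $(T,F)$ be a partial partition and let $k\ge2$.

1. For every scope system, $E(T,F)\sqsubseteq D_k(T,F)\sqsubseteq D_{k+1}(T,F)$.
2. If the scopes are exactly the justifications, and each has fewer than $k$ atoms, then $E^*(T,F)\sqsubseteq D_k(T,F)$.
3. Suppose $D_{k+1}(T,F)=(T',F')$ is not conflict, and let $a\notin T'\cup F'$. Then neither $D_k(T'\cup\{a\},F')$ nor $D_k(T',F'\cup\{a\})$ is conflict.

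Part 1 continues the chain in Theorem 3.3 of Ji et al., which ends at $E$. Part 3 says that lookahead with $D_k$ adds nothing to $D_{k+1}$.

**Example 2.** Let $\pi(\mathcal O)=(p\wedge x\supset g)$, with the single scope $\{p,x\}$ for $g$, and let $\mathcal P$ consist of
$$x\leftarrow\mathbf{not}\,y,\qquad y\leftarrow\mathbf{not}\,x,\qquad p\leftarrow\mathbf{not}\,x,\qquad p\leftarrow g .$$
Neither $E$ nor $E^*$ infers anything from $(\emptyset,\emptyset)$. Consider a view on $\{g,p,x\}$ in a 3-viable set, with $g$ active. Both $p$ and $x$ must be active and precede $g$. If $p$ is labelled with the third rule, the restriction to $\{p,x\}$ cannot be extended to that rule. If $p$ is labelled with the fourth, the restriction to $\{p,g\}$ cannot be extended to it, since $g$ would have to precede $p$. Hence $D_3$ makes $g$ false.

## 4 Computing MKNF Models

The DPLL procedure of Ji et al. can be run with any propagator $\Pi$. A call $solver(T,F)$ does the following.

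1. Replace $(T,F)$ by $\Pi(T,F)$.
2. Return `false` on conflict. Otherwise, return `true` if $T\cup F=A$.
3. Choose an atom $a\notin T\cup F$. Try $solver(T\cup\{a\},F)$ and $solver(T,F\cup\{a\})$, and return `false` exactly when both do.

**Theorem 4.1.** With $\Pi=D_k$, the call $solver(T,F)$ returns `true` if and only if some stable set agrees with $(T,F)$. In that case the true atoms of the final partition form such a set.

We next give a condition under which propagation misses nothing. The *graph* $G(\mathcal K,\Sigma)$ has vertex set $V$, and its edges are those of

- the pairs formed by a rule and an atom occurring in it;
- a clique on $B\cup\{a\}$ for each scope $B$ of each atom $a$;
- a clique on each minimal inconsistent subset of $A$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The treewidth is below $k$ if there is a decomposition whose bags have at most $k$ vertices.

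**Theorem 4.2.** If $G(\mathcal K,\Sigma)$ has treewidth below $k$, then $D_k$ is exact.

The operator is given neither the decomposition nor the minimal inconsistent sets. It does need small scopes, since the trivial system makes $A$ a clique. When the ontology is empty, the graph is the usual incidence graph of the program.

After exact propagation, both values of every unassigned atom lead to a model. Since the search tree has depth at most $|A|$, we obtain the following.

**Corollary 4.3.** If $G(\mathcal K,\Sigma)$ has treewidth below $k$, no recursive call of $solver$ with $D_k$ fails. Exploring both branches enumerates all MKNF models with a delay of $N^{O(k)}$ steps and entailment tests.

The treewidth bound cannot be relaxed.

**Proposition 4.1.** For each $k\ge2$, there is a knowledge base with empty ontology whose graph has treewidth $k$ and on which $D_k$ is not exact.

## 5 Exponential Separations

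The knowledge bases of this section have an empty ontology, so the results do not depend on the description logic.

A set $S$ is a *model of the completion* if it equals the set of heads of the rules whose bodies are true in $S$. It *violates the loop formula* of $X\subseteq A$ if $S\cap X\neq\emptyset$ and no rule with head in $X$ and positive body disjoint from $X$ has its body true in $S$. A *loop certificate* is a family $\mathcal L$ of subsets of $A$ such that every model of the completion violates the loop formula of some member of $\mathcal L$.

The conflict-driven procedure of Gebser et al. (2012) reasons from the completion and the loop formulas it generates. So does that of Kinahan et al. (2024) when the ontology is empty. Learned nogoods are consequences of these formulas. Thus, when such a solver reports that there is no model, the sets whose loop formulas it used form a loop certificate. A lower bound on certificates holds for all heuristics, learning schemes and restart policies.

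A *choice* on $x$ is a pair of rules $x\leftarrow\mathbf{not}\,\bar x$ and $\bar x\leftarrow\mathbf{not}\,x$, where $\bar x$ is a new atom. For $k\ge2$ and $n\ge2$, put $m=k-1$. The knowledge base $\mathcal K_{k,n}$ has a choice on each $x_{ij}$, for $1\le i\le n$ and $1\le j\le m$. For all such $i,j$ and all $\sigma\in\{0,1\}^m$, it also has the rules
$$
\begin{array}{ll}
p_{i\sigma}\leftarrow x_{ij}\ \text{ if }\sigma_j=0,\qquad p_{i\sigma}\leftarrow\mathbf{not}\,x_{ij}\ \text{ if }\sigma_j=1 &\quad\text{(literal rules)}\\
p_{i\sigma}\leftarrow g&\quad\text{(feedback rules)}\\
g\leftarrow\bigwedge_{\sigma\in\{0,1\}^m}p_{i\sigma}&\quad\text{(the rule }\rho_i)\\
g\leftarrow\mathbf{not}\,g&\quad\text{(the rule }\zeta).
\end{array}
$$
The rule $\zeta$ forces $g$ to hold. But for each $i$, one of the atoms $p_{i\sigma}$ can be derived only from $g$ itself.

**Theorem 5.1.** The knowledge base $\mathcal K_{k,n}$ has size $O(k2^kn)$ and no MKNF model. Moreover:

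1. $D_{k+1}(\emptyset,\emptyset)$ is conflict.
2. Suppose $(T,F)\sqsubseteq\Pi(T,F)\sqsubseteq D_k(T,F)$ for all partial partitions. Then every run of $solver(\emptyset,\emptyset)$ with $\Pi$ that returns `false` makes at least $2^{n-1}$ calls.
3. Every loop certificate has at least $2^{(k-1)n}$ members.

By Theorem 3.2, part 2 applies to $W$, $E$ and $E^*$ as well as to $D_k$.

One may ask whether the local orders account for all the power of $D_k$. Call $\mathcal H$ *weakly $k$-viable* if it satisfies (V1)–(V3) and, at each pointed view $(\alpha,v)$, the vertices not barred by the *empty* family support $v$. This retains local consistency on reasons and orders, but drops the argument about a first occurrence.

Let $\mathcal K'_n$ extend Example 1 as follows. It has choices on $x_1,\dots,x_n$, the rule $p_0\leftarrow\mathbf{not}\,p_0$, and the rules
$$s_j:\ p_j\leftarrow\mathbf{not}\,x_j,\qquad r_{ij}:\ p_i\leftarrow p_j,x_j\qquad(0\le i\le n,\ 1\le j\le n,\ i\ne j).$$

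**Theorem 5.2.** Let $k\ge2$ and $n>2k$. The knowledge base $\mathcal K'_n$ has the following properties.

1. $D_3(\emptyset,\emptyset)$ is conflict.
2. Let $\mathcal L$ be any family of fewer than $2^{n-1}$ subsets of $A$. There is a model $S$ of the completion that violates the loop formula of no member of $\mathcal L$, together with a nonempty weakly $k$-viable set whose views all agree with $(S,A\setminus S)$.

## 6 Related Work and Discussion

**Operators for hybrid MKNF knowledge bases**

The closest works are those of Ji et al. (2017), Killen and You (2021) and Kinahan et al. (2024). The last two also handle disjunctive rules, which we do not. Our scopes generalize the supplied dependency graph of Kinahan et al.

Liu and You (2022) and Killen and You (2023) sharpen the alternating fixpoint construction within approximation fixpoint theory. Nair Sheela et al. (2026) adapt the operators of Ji et al. to classical negation. These works concern three-valued models. An operator that preserves all three-valued models cannot refute the examples of Section 5, since every normal logic program has one. Our soundness results concern two-valued models only.

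**Local consistency and logic programs**

Conditions (V1) and (V2) are those of strong $k$-consistency. The proof of Theorem 4.2 adapts the classical argument that local consistency solves constraint problems of bounded treewidth (Freuder 1990; Dalmau et al. 2002). Characterizing stable models by an order on atoms is also classical (Ben-Eliyahu and Dechter 1994), and Hecher (2020) uses orders local to the bags of a decomposition. For logic programs, tractability at bounded treewidth is known, with better running times than ours. Theorem 4.2 shows that one propagator, defined on all knowledge bases, is exact on this class.

Chen et al. (2013) and Drescher and Walsh (2013) strengthen propagation for logic programs by drawing further consequences from loop formulas. That loop formulas can be exponentially numerous is well known (Lin and Zhao 2004; Lifschitz and Razborov 2006). Theorem 5.1 shows that a general polynomial propagator can do the work of exponentially many of them.

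Unfounded families formalize an argument by infinite descent, as cyclic proofs do (Brotherston and Simpson 2011). They also resemble reachability analysis over small sets of atoms in planning (Haslum and Geffner 2000). The example $\mathcal K'_n$ is modelled on the relativized least number principle (Dantchev and Riis 2003).

## 7 Conclusion and Future Work

Passing from unfounded sets to unfounded families extends the operators of Ji, Liu and You to a hierarchy of sound propagators for ground normal knowledge bases. Each fixed level is polynomial relative to entailment, and each level from the third on can save exponential search over the preceding level and over solvers based on loop formulas. Level $k$ is exact when $G(\mathcal K,\Sigma)$ has treewidth below $k$.

We have not implemented the operators, and storing all views would be expensive even at low levels. Generating unfounded families on demand inside a conflict-driven solver is a natural next step. An extension to disjunctive rules remains open.

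## Appendix A. Unfounded sets under entailment tests alone

Theorems 3.2(2) and 4.2 use information about justifications. Some such information is necessary.

Let $\mathcal P$ consist of choices on $x_1,\dots,x_n$ and the rule $a\leftarrow a$, and let $\pi(\mathcal O)=\bigwedge_i\neg(x_i\wedge\bar x_i)$. No atom has a justification, and with no scopes the graph has treewidth 2. Also $a\in U(\emptyset,\emptyset)$, because a set of rules whose heads are consistent and entail $a$ must contain $a\leftarrow a$.

**Proposition A.1.** Let a deterministic operator be sound for all ontologies and access the ontology only through entailment tests. If it makes $a$ false from $(\emptyset,\emptyset)$ on this knowledge base, it performs at least $2^n$ tests.

*Proof.* Let $J$ consist of exactly one of $x_i,\bar x_i$ for each $i$, and let $\mathcal O_J$ add $\bigwedge J\supset a$ to $\mathcal O$. The two ontologies answer all tests alike, except the test of whether $J$ entails $a$. If that test is omitted, the operator also makes $a$ false for $\mathcal O_J$. This is unsound, since $J\cup\{a\}$ is stable for $(\mathcal O_J,\mathcal P)$. There are $2^n$ choices of $J$. ∎

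## Appendix B. Proofs

**Proposition 3.1**

*Proof.* Suppose $S$ has a derivation. By support, (C1) and (C2), the active rules are exactly those whose bodies are true in $S$, and their heads lie in $S$. Also $S$ is consistent and $cl(S)=S$. Hence $\Gamma(S)\subseteq S$. Each atom of $S$ is entailed by earlier atoms, or is the head of an active rule whose positive body consists of earlier atoms. Induction along the order gives $S\subseteq\Gamma(S)$.

Conversely, let $S$ be stable, and let $R$ be the set of rules whose bodies are true in $S$. Label the rules of $R$ with $\mathbf t$, each other rule with a false body literal, and the atoms outside $S$ with $\mathbf f$. We order the active vertices by building a list. Let $L$ denote the atoms listed so far with a rule as label. Alternate the following steps until nothing changes.

1. Append each unlisted $a\in cl(L)$, labelled with a scope containing a justification $J\subseteq L$ of $a$.
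2. If possible, append an unlisted $r\in R$ whose positive body is listed. If its head is unlisted, append the head next, with label $r$.

All listed atoms lie in $S$. So $L$ is consistent, and the justifications in step 1 exist. At the end, the listed atoms form the set $cl(L)$, which is closed under the rules defining $\Gamma(S)$. Thus all of $S$ is listed, and therefore all of $R$. Conditions (C1) and (C2) hold, and each listed vertex is supported by its feeders by construction. ∎

**Proposition 3.2**

*Proof.* Enlarging $\mathcal U$ bars more vertices, and support is monotonic in $Y$. So every set $\mathcal H$ has a greatest unfounded family. To compute it, start with all pointed views, and repeatedly delete a pair $(\alpha,v)$ for which the currently unbarred vertices support $v$.

Now let $\mathcal H$ initially contain all $k$-views that agree with $(T,F)$. Repeatedly delete a view that has a restriction outside $\mathcal H$, violates (V2) or (V3), or occurs in the greatest unfounded family. The final set is $k$-viable.

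We claim that no step deletes a member of a $k$-viable $\mathcal H'\subseteq\mathcal H$. This is clear for (V1) and (V2). For (V3), the pair computed in $\mathcal H$ lies below the dependable pair computed in $\mathcal H'$. For (V4), let $\mathcal U$ be unfounded in $\mathcal H$, and let $\mathcal U'$ consist of its pairs with views in $\mathcal H'$. Since $\mathcal H'$ is closed under restriction, a vertex barred by $\mathcal U$ in $\mathcal H$ at such a pair is barred by $\mathcal U'$ in $\mathcal H'$. So $\mathcal U'$ is unfounded in $\mathcal H'$, and hence empty.

A $k$-view is determined by a list of at most $k$ labelled vertices, so there are $N^{O(k)}$ of them. Each test above ranges over $N^{O(k)}$ objects, which gives the stated bound. ∎

**Theorem 3.1**

*Proof.* All views in $\mathcal H_k(T,F)$ agree with $(T,F)$, and this set shrinks as $(T,F)$ grows. This gives $(T,F)\sqsubseteq D_k(T,F)$ and monotonicity.

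For soundness, let $\delta$ be a derivation of a stable set $S$ agreeing with $(T,F)$. It suffices to show that the restrictions of $\delta$ to at most $k$ vertices form a $k$-viable set. Conditions (V1) and (V2) are immediate, and the pairs in (V3) lie below $(S,A\setminus S)$.

Suppose $\mathcal U$ is a nonempty unfounded family of this set. Choose $(\alpha,v)\in\mathcal U$ with $v$ earliest in $\delta$, and let $w$ feed $v$ in $\delta$. If $w$ were barred through $Q$, then $\delta|_Q$ would have a restriction $\gamma$ with $(\gamma,w)\in\mathcal U$, contrary to the choice of $v$. So all feeders of $v$ are unbarred. They support $v$, a contradiction. ∎

The remaining proofs use two lemmas.

**Lemma B.1.** Let $v$ be active in a member $\alpha$ of a $k$-viable set. Then $v$ is supported by its feeders in $\alpha$ together with the vertices outside $dom(\alpha)$. In particular, within $dom(\alpha)$, the positive body atoms of an active rule are active and precede it, and a rule that labels an atom is active and precedes it.

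*Proof.* A vertex of $dom(\alpha)$ that does not feed $v$ is barred through $Q=dom(\alpha)$. If the claim failed, $\{(\alpha,v)\}$ would be an unfounded family. ∎

**Lemma B.2.** Let $\mathcal H$ be $(k+1)$-viable, and let $\alpha_0\in\mathcal H$ have at most one vertex. A *lift* of a view $\alpha$ is a member of $\mathcal H$ with domain $dom(\alpha)\cup dom(\alpha_0)$ that extends both views. The set $\mathcal H'$ of $k$-views having a lift is nonempty and $k$-viable.

*Proof.* The empty view has the lift $\alpha_0$. Restricting and extending lifts gives (V1) and (V2). Let $\alpha^+$ be a lift of $\alpha$. An extension of $\alpha^+$ in $\mathcal H$ to an atom is a lift of an extension of $\alpha$ to that atom. Therefore
$$(T_{\mathcal H'}(\alpha),F_{\mathcal H'}(\alpha))\sqsubseteq(T_{\mathcal H}(\alpha^+),F_{\mathcal H}(\alpha^+)),$$
which gives (V3).

Let $\mathcal U'$ be unfounded in $\mathcal H'$. Let $\mathcal U$ consist of all $(\alpha^+,v)$ such that $\alpha^+$ is a lift of some $\alpha$ with $(\alpha,v)\in\mathcal U'$. Suppose $w$ is barred by $\mathcal U'$ at $(\alpha,v)$ through $Q$. Take any $\beta\in\mathcal H$ on $Q\cup dom(\alpha_0)$ that extends $\alpha^+$ and in which $w$ feeds $v$. Then $\beta|_Q\in\mathcal H'$ has a restriction $\gamma$ with $(\gamma,w)\in\mathcal U'$, and $\beta$ restricts to a lift of $\gamma$. So $w$ is barred by $\mathcal U$ at $(\alpha^+,v)$. Thus $\mathcal U$ is unfounded in $\mathcal H$, and both families are empty. ∎

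**Theorem 3.2**

*Proof.* If $\mathcal H_{k+1}(T,F)$ is nonempty, Lemma B.2 with $\alpha_0$ empty shows that its $k$-views form a $k$-viable set. Hence $D_k\sqsubseteq D_{k+1}$. For part 3, the views of $\mathcal H_{k+1}(T,F)$ agree with $(T',F')$, and include both an active and an inactive view on $\{a\}$. Apply Lemma B.2 to each of these two.

For the comparisons with $E$ and $E^*$, we may assume that $\mathcal H=\mathcal H_k(T,F)$ is nonempty. Now write $(T',F')=D_k(T,F)$. We show that a step applied to any $(T_1,F_1)\sqsubseteq(T',F')$ stays below $(T',F')$. Induction on the steps then proves both claims.

If $\alpha\in\mathcal H$ has fewer than $k$ vertices, then $T'\subseteq T_{\mathcal H}(\alpha)$ and $F'\subseteq F_{\mathcal H}(\alpha)$. Writing $B$ for its active atoms, (V3) gives that
$$(T'\cup B,\,F')\text{ is dependable.}\tag{1}$$
Call a rule *live* if it is active in some view of $\mathcal H$. By (V1), (V2) and Lemma B.1, every rule that labels an atom in $\mathcal H$ is live. Extending the active view on a live rule $r$ to each of its atoms, and applying (1) to the head, gives
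$$body^+(r)\cap F'=\emptyset,\qquad body^-(r)\cap T'=\emptyset,\qquad (T'\cup\{head(r)\},F')\text{ is dependable.}\tag{2}$$

*Step (E1).* If $a\notin T'$, some $\alpha\in\mathcal H$ on $\{a\}$ has $a$ inactive. Then $a\in F_{\mathcal H}(\alpha)$ and $T'\subseteq T_{\mathcal H}(\alpha)$. By (V3), $a\notin cl(T')$.

*Step (E2).* Each label of a rule $r$ names a literal of its clause: $\mathbf t$ names the head, $b$ names $\neg b$, and $\mathbf{not}\,c$ names $c$. By (C1) and (C2), the named literal holds in any view containing both $r$ and its atom. By (V1) and (V2), no view in $\mathcal H$ names a literal that is false in $(T',F')$. So if all literals other than $\ell$ are false, every view in $\mathcal H$ containing $r$ names $\ell$. Every one-vertex view in $\mathcal H$ on the atom of $\ell$ extends to $r$, and therefore satisfies $\ell$. Hence $\ell$ is true in $(T',F')$.

*Step (E3).* Let $Z=Atmost(T_1,F_1)$. Let $X$ consist of the atoms outside $Z$ and the rules with head outside $Z$. Let $\mathcal U$ consist of all one-vertex pointed views of $\mathcal H$ on vertices of $X$. At each $(\alpha,v)\in\mathcal U$, every $w\in X$ is barred through $\{v,w\}$. There are three cases.

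- If $v$ is a rule, then it is live. By (2) and the definition of $Z$, some atom of $body^+(v)$ lies outside $Z$, and so is barred.
- If $v$ is an atom labelled with a rule, that rule is barred.
- If $v$ is labelled with a scope, all unbarred atoms lie in $Z=cl(Z)$, so they do not entail $v$.

Thus $\mathcal U$ is unfounded, and hence empty. This means $A\setminus Z\subseteq F'$, and completes part 1.

*Exact unfounded sets.* Assume the hypothesis of part 2. Let $X=U(T_1,F_1)$, and let $R_X$ be the set of rules whose positive body meets $X$. Let $\mathcal U$ consist of the one-vertex pointed views $(\alpha,v)$ of $\mathcal H$ in which $v\in X\cup R_X$ or $v$ is labelled with a rule of $R_X$. Every vertex of $X\cup R_X$ is barred at every member of $\mathcal U$. So the unbarred vertices do not support $v$ if $v\in R_X$, or if the label of $v$ is in $R_X$.

If $v\in X$ is labelled with a rule $r$, then $r$ is live. By (2), the definition of an unfounded set with $R=\{r\}$ gives $r\in R_X$, a case already covered.

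Finally, let $v\in X$ be labelled with a justification $B$, and suppose the unbarred vertices support $v$. By minimality, all atoms of $B$ are unbarred. Extend $\alpha$ to $B\cup\{v\}$. By Lemma B.1 and minimality, all of $B$ is active there. Restricting to $B$ and applying (1) shows that $(T_1\cup B,F_1)$ is dependable.

Since $w\in B$ is not barred through $\{v,w\}$, it feeds $v$ in some view of $\mathcal H$ whose restriction to $\{w\}$ is not a view of $\mathcal U$. In that view, $w$ is labelled with a live rule $r_w\notin R_X$. By (2), the set $R=\{r_w\mid w\in B\}$ contradicts the unfoundedness of $X$. So $\mathcal U$ is unfounded, hence empty, and $X\subseteq F'$. ∎

**Theorem 4.1**

*Proof.* The search is finite, and by soundness it loses no stable set that agrees with the input. It remains to show that a total partition $(T',F')$ returned by $D_k$ gives a stable set. By (1), $T'$ is consistent. The preceding proof shows that $(T',F')$ is closed under (E1)–(E3). The first two steps give $\Gamma(T')\subseteq T'$. The third gives $T'\subseteq Atmost(T',F')\subseteq\Gamma(T')$. ∎

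**Theorem 4.2**

*Proof.* Let $\mathcal H=\mathcal H_k(T,F)$. By soundness and Proposition 3.1, it suffices to extend each one-vertex view $\alpha\in\mathcal H$ to a derivation that agrees with $(T,F)$.

Take a tree decomposition with bags of size at most $k$, rooted at a bag containing the vertex of $\alpha$. Extend $\alpha$ to the root bag by (V2). Process the other bags with parents before children. For each, restrict the view of the parent to the common vertices, and extend it in $\mathcal H$ to the whole bag.

Each new bag meets the earlier bags only inside its parent, so the labels agree. Two finite linear orders that agree on the intersection of their domains have a common linear extension. Applying this at each new bag gives a linear order on all active vertices that extends the order of every bag. Call the resulting ordered labelling $\delta$, and let $S$ be its set of active atoms.

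A rule shares a bag with each of its atoms. So $\delta$ satisfies (C1) and (C2), and it agrees with $(T,F)$. By Lemma B.1, active rules, and atoms labelled with rules, are supported by their feeders.

We now use the standard fact that every clique lies in a bag. An atom labelled with a scope shares a bag with that whole scope, so it too is supported by its feeders, by Lemma B.1. If $S$ were inconsistent, a minimal inconsistent subset would be active within one bag, contrary to (V3). If $S$ entailed some $a\notin S$, a justification $J\subseteq S$ of $a$ would lie in a scope of $a$. Then $J\cup\{a\}$ would lie in one bag, again contrary to (V3). Hence $\delta$ is a derivation. ∎

The lower bounds share one construction. Assume the ontology is empty. The *premises* of an active rule are its positive body atoms, and the premise of an active atom is its label. A *near-derivation* consists of

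- a vertex, called the *gap*;
- a labelling of all other vertices that satisfies (C1) and (C2);
- an integer *height* for each active vertex, such that each premise of an active vertex is either the gap or an active vertex of smaller height.

A nonempty set $\Delta$ of near-derivations is *$k$-evasive* if the following holds whenever $\delta\in\Delta$ and $Q$ is a set of at most $k$ vertices containing the gap of $\delta$. Some $\delta'\in\Delta$ has its gap outside $Q$, and has the same labels and heights as $\delta$ on the other vertices of $Q$.

Each $\delta\in\Delta$ induces a view on each set avoiding its gap: order the active vertices by height, and break ties by a fixed order on $V$. Let $\mathcal H_\Delta$ be the set of induced $k$-views.

**Lemma B.3.** If $\Delta$ is $k$-evasive, then $\mathcal H_\Delta$ is nonempty and weakly $k$-viable. If also all heights are nonnegative, then $\mathcal H_\Delta$ is $k$-viable.

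*Proof.* Let $\delta$ induce $\alpha$, and let $Q\supseteq dom(\alpha)$ have at most $k$ vertices. Some $\delta'\in\Delta$, possibly $\delta$ itself, has its gap outside $Q$ and agrees with $\delta$ on $dom(\alpha)$. It induces an extension $\beta$ of $\alpha$ to $Q$. This gives (V2), and (V1) is clear. By (V2), the two sets in (V3) are disjoint, which suffices when the ontology is empty.

Let $v$ be active in $\alpha$, and let $w\in Q$ be a premise of $v$. Then $w$ feeds $v$ in $\beta$, and the height of $w$ in $\delta'$ is smaller than that of $v$ in $\delta$. In particular, no premise is barred by the empty family. This proves weak viability.

Suppose the heights are nonnegative and $\mathcal U$ is a nonempty unfounded family. Choose $(\alpha,v)\in\mathcal U$ and $\delta$ inducing $\alpha$ so that the height of $v$ is least. For any premise $w$ and any $Q$ as above, minimality shows that no restriction $\gamma$ of $\beta$ has $(\gamma,w)\in\mathcal U$. So all premises of $v$ are unbarred, a contradiction. ∎

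In the constructions below, a choice on $x$ is labelled according to the value of $x$. The true atom among $x,\bar x$ is labelled with its rule, which is active. The other atom and the other rule are inactive. These four vertices are said to *mention* $x$.

**Proposition 4.1**

*Proof.* Take choices on $x_1,\dots,x_k$. For each $\sigma\in\{0,1\}^k$, add the rule
$$q_\sigma:\ z_\sigma\leftarrow\mathbf{not}\,z_\sigma,\ \ell_1,\dots,\ell_k,$$
where $\ell_j$ is $x_j$ if $\sigma_j=1$ and $\mathbf{not}\,x_j$ otherwise. The rule $q_\sigma$ excludes the assignment $\sigma$, so there is no stable set.

Use a central bag $\{x_1,\dots,x_k\}$, bags $\{x_1,\dots,x_k,q_\sigma\}$ and $\{q_\sigma,z_\sigma\}$, and two bags of size three for each choice. This shows that the treewidth is at most $k$.

For each assignment $\tau$, form near-derivations with gap $q_\tau$ as follows. Label the choices according to $\tau$, with height 0 for rules and 1 for atoms. Make all $z_\sigma$ inactive. Label each $q_\sigma$ with $\sigma\ne\tau$ by any false $\ell_j$, and say that it mentions $x_j$. Let $\Delta$ contain all these near-derivations.

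If $Q$ contains the gap and $|Q|\le k$, its other vertices leave some $x_j$ unmentioned. Flip $x_j$ to obtain $\tau'$. Under $\tau$, the only possible label of $q_{\tau'}$ was its literal on $x_j$, so $q_{\tau'}\notin Q$. Only the old gap and the vertices mentioning $x_j$ need new labels. Thus $\Delta$ is $k$-evasive.

By Lemma B.3, $D_k(\emptyset,\emptyset)$ is not conflict, so $D_k$ is not exact. By Theorem 4.2, the treewidth is exactly $k$. ∎

**Theorem 5.1**

*Proof.* The size bound is immediate. The absence of models follows from part 1 and soundness. For $\tau=(\tau_1,\dots,\tau_n)$ with each $\tau_i\in\{0,1\}^m$, let $S_\tau$ consist of $g$, all atoms $p_{i\sigma}$, and the choice atoms that are true when $x_{ij}$ has value $\tau_{ij}$.

*Part 1.* Suppose $\mathcal H$ is nonempty and $(m+2)$-viable, and take a view in it on $\{g,\zeta\}$. By (C1), $\zeta$ is inactive. By (C2), $g$ is active, and by Lemma B.1 its label is some $\rho_i$.

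Restrict to $\{g\}$ and extend to $\{g,x_{i1},\dots,x_{im}\}$. Let $\sigma$ be the resulting assignment, and extend once more to $p=p_{i\sigma}$. Call this view $\beta$. Extending $\beta|_{\{g,p\}}$ to $\rho_i$ shows, by Lemma B.1, that $p$ is active and $p<_\beta g$.

Let $q$ be the label of $p$. If $q$ is the feedback rule, extending $\beta|_{\{g,p\}}$ to $q$ gives $g<q<p<g$, which is impossible. Otherwise $q$ is a literal rule on some $x_{ij}$. Extending $\beta|_{\{p,x_{ij}\}}$ to $q$ makes $q$ active although its body literal is false. This contradicts (C1) or Lemma B.1.

*Part 2.* Let $I\subseteq\{1,\dots,n\}$ with $|I|\ge2$, and fix $\tau_h$ for $h\notin I$. For every completion $\tau$ and every $i\in I$, form near-derivations with gap $p_{i\tau_i}$ as follows.

Apart from the gap, the active vertices are the atoms of $S_\tau$ and the rules whose bodies are true in $S_\tau$. Each inactive rule is labelled with its only body literal. Label $g$ with $\rho_i$. Label each $p_{h\sigma}$ with $\sigma\ne\tau_h$ by any of its active literal rules, and each $p_{h\tau_h}$ with $h\ne i$ by its feedback rule. The heights of the active vertices are these.

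| Height | Vertices |
|---|---|
| 0, 1, 2 | choice rules, choice atoms and literal rules, respectively |
| 3 | atoms labelled with literal rules |
| 4, 5, 6 | $\rho_i$, $g$ and the feedback rules, respectively |
| 7, 8 | $p_{h\tau_h}$ and $\rho_h$ for $h\ne i$, respectively |

Let $\Delta$ contain all these near-derivations. We show that it is $k$-evasive. Say that a literal rule on $x_{hj}$, and an atom labelled with that rule, also mention $x_{hj}$. Each vertex then mentions at most one variable. Let $Q$ contain the gap $p_{i\tau_i}$ and at most $m$ other vertices.

- Suppose some $x_{ij}$ is mentioned by none of the other vertices. Flip it, changing $\tau_i$ to $\tau_i'$. Before the flip, the only active literal rule of the new gap $p_{i\tau'_i}$ was the one on $x_{ij}$, so the new gap is outside $Q$. Only the old gap and the vertices mentioning $x_{ij}$ need to change.
- Otherwise all $m$ variables $x_{ij}$ are mentioned, so each of the other vertices mentions a variable. Keep $\tau$ and replace $i$ by another $i'\in I$. Only $g$, $\rho_i$, $\rho_{i'}$ and the two gaps change. None of these mentions a variable, so only the old gap lies in $Q$.

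By Lemma B.3, $\mathcal H_\Delta$ is $k$-viable.

Call $(T,F)$ *$I$-open* if the $\tau_h$ with $h\notin I$ can be fixed so that $S_\tau$ agrees with $(T,F)$ for every completion $\tau$. Suppose this holds and $|I|\ge2$. For the corresponding $\Delta$ we have $\mathcal H_\Delta\subseteq\mathcal H_k(T,F)$. For each completion $\tau$ and each atom, some member of $\Delta$ based on $\tau$ has its gap elsewhere. Hence each such $S_\tau$ agrees with $D_k(T,F)$, and so with $\Pi(T,F)$.

The propagated partition is therefore $I$-open, so it is neither conflict nor total, and the solver branches. If it branches on $x_{ij}$ or $\bar x_{ij}$ with $i\in I$, both branches are $(I\setminus\{i\})$-open. Any other atom has the same value in all these $S_\tau$, so one branch is $I$-open.

A call that returns `false` executes both branches. By induction on the number of unassigned atoms, such a call on an $I$-open partition with $I\neq\emptyset$ involves at least $2^{|I|-1}$ calls. The partition $(\emptyset,\emptyset)$ is $\{1,\dots,n\}$-open.

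*Part 3.* Every $S_\tau$ is a model of the completion. Suppose it violates the loop formula of $X$. The choice rules show that no true choice atom lies in $X$. The literal rules then show that $p_{i\sigma}\notin X$ for $\sigma\neq\tau_i$. So $X\cap S_\tau$ is a nonempty subset of $\{g,p_{1\tau_1},\dots,p_{n\tau_n}\}$. The feedback rules force $g\in X$, and then each $\rho_i$ forces $p_{i\tau_i}\in X$. Thus $X$ determines $\tau$, and a certificate needs a different member for each of the $2^{mn}$ values of $\tau$. ∎

**Theorem 5.2**

*Proof. Part 1.* Suppose $\mathcal H$ is nonempty and 3-viable. No view of $\mathcal H$ on $\{r_{ij},p_j\}$ has $r_{ij}$ active and $p_j$ labelled $s_j$. Indeed, extending such a view to $x_j$ makes $x_j$ active, by Lemma B.1. Restricting to $\{p_j,x_j\}$ and extending to $s_j$ then makes $s_j$ active, contrary to (C1).

Let $\mathcal U$ consist of the one-vertex pointed views of $\mathcal H$ in which some $r_{ij}$ is active or some $p_i$ is labelled with an $r_{ij}$. At a member of the second kind, the label $r_{ij}$ is barred. At a member of the first kind, $p_j$ is barred through $\{r_{ij},p_j\}$, since its label must be some $r_{jl}$. So $\mathcal U$ is unfounded, and hence empty.

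However, as in the proof of Theorem 5.1(1), the rule $p_0\leftarrow\mathbf{not}\,p_0$ forces $p_0$ to be labelled with some $r_{0j}$. So $\mathcal U$ is nonempty, a contradiction.

*Part 2.* For $C\subseteq\{1,\dots,n\}$ with $|C|>k$, let
$$S_C=\{p_0,\dots,p_n\}\cup\{x_j\mid j\in C\}\cup\{\bar x_j\mid j\notin C\}.$$
Each $S_C$ is a model of the completion. Since $n>2k$, there are at least $2^{n-1}$ of them.

Suppose $S_C$ violates the loop formula of $X$. The choice rules and the rules $s_j$ show that $X\cap S_C$ is a nonempty subset of $\{p_i\mid i\in C\cup\{0\}\}$. For any $p_i\in X$, the rules $r_{ij}$ force $p_j\in X$ for all $j\in C\setminus\{i\}$. Hence $C=\{j\ge1\mid p_j\in X\}$. Each member of $\mathcal L$ thus excludes at most one $S_C$, and we fix a set $C$ that is not excluded.

We construct near-derivations whose active vertices, apart from the gap, are the atoms of $S_C$ and the rules whose bodies are true in $S_C$. Give each inactive rule a fixed false body literal. For $j\in C$, let *block $j$* consist of the choice rule with head $x_j$, the atom $x_j$, the atom $p_j$, and all rules $r_{ij}$.

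Choose an injection $t$ from $C$ into the negative integers. Give the four kinds of vertex in block $j$ the heights $4t(j)$, $4t(j)+1$, $4t(j)+2$ and $4t(j)+3$, respectively. The gap is the atom $p_j$ with least $t(j)$. Label every other $p_i$ with $i\in C$ by any $r_{il}$ with $l\in C$ and $t(l)<t(i)$. Label $p_0$ by any $r_{0l}$ with $l\in C$, and each remaining $p_i$ by $s_i$. Outside the blocks, active rules have height 0 and active atoms have height 1. Let $\Delta$ contain all these near-derivations.

Let $Q$ contain the gap $p_j$, with $|Q|\le k$. Since $|C|>k$, some block $l$ is disjoint from $Q$. Lower $t(l)$ below $t(j)$, make $p_l$ the gap, and label $p_j$ with $r_{jl}$. All other labels remain admissible, and no other vertex of $Q$ changes its label or height. So $\Delta$ is $k$-evasive. By Lemma B.3, $\mathcal H_\Delta$ is nonempty and weakly $k$-viable, and its views agree with $(S_C,A\setminus S_C)$. ∎
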